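\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{appendix}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The sample complexity of finite-action and polynomial zero-sum risk-sensitive continuous-time stochastic games with unbounded rates and Borel state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
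\maketitle

{\bf Abstract:} We determine how many calls to a simulator are needed to compute, within $\eps$, the value at a given state of a finite-horizon zero-sum risk-sensitive game for continuous-time Markov chains on a Borel state space. The action sets are finite, or compact semialgebraic with rates that are polynomial in the actions. The model satisfies a drift condition with a Lyapunov function $V_0$ that can be evaluated. Its payoffs are $O(1+\sqrt{\ln V_0})$ and its transition rates are $O((1+\ln V_0)^\kappa)$. We prove that the optimal worst-case expected number of calls is
\[
\eps^{-2}\exp\Big(\Theta\big(\ln^{\alpha}(1/\eps)\big)\Big),\qquad
\alpha=\frac1{3-2\kappa}\ \text{ if }0\le\kappa\le1,\qquad \alpha=\kappa\ \text{ if }\kappa\ge1 .
\]
If the transition rates are only $O(V_0)$, the number is $\exp(\eps^{-1+o(1)})$. The constants depend on the action sets, the horizon, the risk parameter and the bounds in the hypotheses, but not on the state space. The same upper bounds suffice for playing an $\eps$-optimal policy on-line over the whole horizon. The algorithm is a randomized value iteration built on a stratification of the value of the one-shot game.

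\section{Introduction}\label{intro}

Stochastic games, introduced by Shapley \cite{Shapley}, describe a Markov system steered by two opponents. When the players care about the fluctuations of the total reward $X$ as well as its mean, the usual criterion is the exponential utility $\E e^{\theta X}$ of Howard and Matheson \cite{HM}.

For zero-sum games with this criterion, the existence theory is well developed. B\"auerle and Rieder \cite{BR} treat discrete time and Borel spaces. In continuous time, Ghosh, Kumar and Pal \cite{GKP} treat countable chains with bounded rates, and Wei \cite{Wei} allows unbounded transition rates on a finite horizon. Zhang, Guo and Xia \cite{ZGX} consider Borel spaces with unbounded payoff and transition rates, controlled by a Lyapunov function $V_0$. Golui \cite{Golui} considers piecewise deterministic processes.

Much less is known about computation. Zhang, Guo and Xia give a convergent value iteration for bounded rates. Each of its sweeps visits every pair of a time and a state, so it is not a finite procedure. They suggest truncation for unbounded rates, and they leave the treatment of large models as a problem for further work. The higher-order schemes of Fearnley, Rabe, Schewe and Zhang \cite{FRSZ}, for turn-based reachability games, need a finite state space.

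Simulation can remove the dependence on the state space. Kearns, Mansour and Ng \cite{KMN} show this for discounted Markov decision processes, and Kearns, Mansour and Singh \cite{KMS} for discrete-time games, at a cost that is exponential in the horizon. Multilevel Picard iteration solves semilinear heat equations with a globally Lipschitz nonlinearity at cost $\eps^{-2-\delta}$ for every $\delta>0$ \cite{HJKNW}. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} adapt it to discounted Bellman equations and obtain polynomial cost; see also \cite{MRZ} for entropy-regularized problems. Syed and Wang \cite{SW} obtain $\eps^{-2-\delta}$ for a fixed number of Lipschitz nestings and $\eps^{-2}$ for smooth ones. These results rest on a fixed number of stages, a discount factor or a global Lipschitz constant. A continuous-time game with unbounded rates has none of these. To our knowledge, its optimal cost was not known even for bounded rates.

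In this paper, we determine this cost under the drift and payoff conditions of \cite[Assumption 3.1]{ZGX}. We assume that $V_0$ can be evaluated, and that the action sets are finite or the rates are polynomial on compact semialgebraic action sets. With $L=\ln(1/\eps)$, the optimal worst-case expected number of simulator calls for computing the value within $\eps$ is as follows (Theorem \ref{main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
bound on the transition rates & number of calls\\ \hline
$O(1)$ & $\eps^{-2}\exp(\Theta(L^{1/3}))$\\
$O((1+\ln V_0)^\kappa)$, $0\le \kappa\le 1$ & $\eps^{-2}\exp(\Theta(L^{1/(3-2\kappa)}))$\\
$O((1+\ln V_0)^\kappa)$, $\kappa>1$ & $\exp(\Theta(L^{\kappa}))$\\
$O(V_0)$ & $\exp(\eps^{-1+o(1)})$
\end{tabular}
\end{center}
Thus, on this scale, the cost is polynomial exactly when $\kappa\le 1$, and it is $\eps^{-2-o(1)}$ exactly when $\kappa<1$. The lower bounds already hold with one active player and bounded payoffs. So the second player and the unbounded payoffs leave every entry of the table unchanged. The upper bounds also cover the on-line computation of an approximate Nash equilibrium.

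The algorithm has three new ingredients. The first is an estimator of the value of a one-shot game from noisy entries, whose variance stays bounded however many scales of accuracy it spans. Since this value is neither smooth, convex nor piecewise linear, we use the regular stratifications of Kurdyka and Paw\l ucki \cite{KP,KPV}. The second is a weight in which the power of $V_0$ grows with the remaining time, so that fast states are charged according to how rarely they are reached. The third is a separate treatment of the payoff rate through a scalar differential equation.

Several ideas are borrowed. The recursion over accuracies comes from multilevel Monte Carlo and multilevel Picard methods \cite{Giles,HJKNW}, and the random choice of a level from Rhee and Glynn \cite{RG}. Adaptive inner sampling near a singularity appears in \cite{GH}. Semialgebraic methods for stochastic games go back to Bewley and Kohlberg \cite{BK}; see also \cite{BGV}. The moving weight is in the spirit of Ovsyannikov's scales of Banach spaces \cite{Ov}. Our first lower bound nests the method of mixture priors, used for nonsmooth functionals in \cite{CL}. The second adapts the tree with one good leaf from \cite{KMN}.

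Section \ref{model} describes the game and the simulator, and Section \ref{prelim} gives the assumptions and preliminary facts. Section \ref{results} contains the main theorem and Section \ref{algo} the algorithm. Two examples follow in Section \ref{examples}, and Section \ref{concl} concludes. The longer proofs are in the appendices.

\section{The model of stochastic games}\label{model}

\textbf{Notation:} We write $|z|$ for the Euclidean norm, $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$, and $P(X)$ for the probability measures on a Borel space $X$. Functions of actions are extended to mixed actions by integration. Throughout, $L:=\ln(1/\eps)$.

We use the model of \cite{ZGX} with action sets that do not depend on the state:
\[
\mathbb M:=\{S,\ A,\ B,\ r(x,a,b),\ q(dy|x,a,b),\ g(x)\}.
\]
Here $S$ is a Borel state space, and $A$ and $B$ are the action sets of players 1 and 2. The payoff rate $r$ and the terminal reward $g$ are Borel functions. The transition rates $q$ form a Borel signed kernel that is nonnegative off $\{x\}$ and has total mass zero. We put
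\[
q(x,a,b):=-q(\{x\}|x,a,b),\qquad q^*(x):=\sup_{a,b}q(x,a,b).
\]
The law of the next state is $p(D|x,a,b):=q(D\setminus\{x\}|x,a,b)/q(x,a,b)$. If $q(x,a,b)=0$, we take it to be the Dirac measure at $x$.

A (history-dependent) policy $\pi_i$ prescribes a mixed action $\pi_i^t$ at time $t$, as a Borel function of $t$ and of the states and jump times before $t$. A pair of policies and an initial state $x_0$ determine a jump process $\{x_t\}$. We denote its jump times by $T_k$ and its successive states by $X_k$, with $T_0=0$ and $X_0=x_0$. Fix a horizon $T>0$ and a risk parameter $\theta>0$. Player 1 maximizes, and player 2 minimizes,
\[
J(\pi_1,\pi_2):=\E_{x_0}^{\pi_1,\pi_2}\big[e^{R_T+\theta g(x_T)}\big],\qquad
R_t:=\theta\int_0^t r(x_s,\pi_1^s,\pi_2^s)\,ds .
\]
When $\sup_{\pi_1}\inf_{\pi_2}J=\inf_{\pi_2}\sup_{\pi_1}J$, this number is the \emph{value} $\mathbb M(x_0)$.

The model comes with a function $V_0\ge1$, specified in Assumption \ref{A1}. An algorithm sees the model only through a simulator.

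\begin{defn}
A \emph{call} at $(x,a,b)$ returns $V_0(x)$, $g(x)$, $r(x,a,b)$, $q(x,a,b)$ and an independent sample from $p(\cdot|x,a,b)$. An algorithm may be randomized, and may choose its calls adaptively at arbitrary points. Its \emph{cost} is its expected number of calls.
\end{defn}

\begin{defn}
An \emph{on-line method} for player 1 makes calls at time $0$ and after each jump. It then fixes the mixed action, as a function of time, until the next jump. For each realization of its private randomness, including the simulator's samples, it defines a policy $\hat\pi_1$. The method is \emph{$\eps$-optimal} if $\E J(\hat\pi_1,\pi_2)\ge\mathbb M(x_0)-\eps$ for every $\pi_2$. Its cost is the supremum over $\pi_2$ of the expected number of calls during $[0,T]$. The definitions for player 2 are symmetric.
\end{defn}

Two independent $\eps$-optimal methods form a $2\eps$-Nash equilibrium.

\section{Preliminaries}\label{prelim}

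Fix positive constants $\rho_0,L_0,M_0$, a constant $v_0\ge1$, an integer $D_0\ge1$ and $\kappa\in[0,\infty]$. For $u\ge0$, put
\[
h(u):=\begin{cases}L_0(1+u)^\kappa,&\kappa<\infty,\\ L_0e^u,&\kappa=\infty,\end{cases}
\qquad \bar r(u):=M_0+\sqrt{u/2}.
\]

\begin{ass}\label{A1}
There is a Borel function $V_0\ge1$ on $S$, with $V_0(x_0)\le v_0$, such that for all $(x,a,b)$:
\begin{description}
\item[(i)] $\int_SV_0(y)q(dy|x,a,b)\le\rho_0V_0(x)$;
\item[(ii)] $q^*(x)\le h(\ln V_0(x))$;
\item[(iii)] $|r(x,a,b)|\le\bar r(\ln V_0(x))$ and $|g(x)|\le\bar r(\ln V_0(x))$.
\end{description}
\end{ass}

For $\kappa=\infty$, conditions (i)--(iii) are Assumption 3.1 of \cite{ZGX}. For $\kappa<\infty$ they imply that assumption with another $L_0$. We do not impose the second drift condition of \cite{ZGX}.

\begin{ass}\label{A2}
$A$ and $B$ are nonempty compact semialgebraic subsets of Euclidean spaces, and $A$ has at least two points. For each $x$ and each Borel set $D$, the functions $r(x,\cdot,\cdot)$ and $q(D|x,\cdot,\cdot)$ are polynomials of degree at most $D_0$ on $A\times B$.
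\end{ass}

Every game with finite action sets and $|A|\ge2$ satisfies Assumption \ref{A2}: regard $A$ and $B$ as subsets of $\R$ and take $D_0=|A|+|B|$.

We call $(A,B,D_0,T,\theta,\rho_0,L_0,M_0,v_0,\kappa)$ the \emph{data}. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the data and, where one is in use, on an exponent $p>1$.

Write $G:=e^{\theta g}$. For a bounded Borel function $w$ on $S$, put
\[
\mathcal Lw(x,a,b):=\theta r(x,a,b)w(x)+\int_Sw(y)q(dy|x,a,b).
\]
Let $\val$ denote $\sup_{\phi\in P(A)}\inf_{\psi\in P(B)}$. We quote the following facts from \cite{ZGX}. Part (a) is their Lemma 3.1, applied to $|r|$ and $|g|$. Part (b) is their Proposition 4.1(a),(d), together with the Dynkin formula in their Lemma 3.2(a).

\begin{lem}\label{known}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $(\pi_1,\pi_2)$ be any pair of policies.
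\begin{description}
\item[(a)] The process does not explode, and $\E V_0(x_t)\le e^{\rho_0t}v_0$. For every $\theta'>0$, the quantity
\[
\E\exp\Big(\theta'\int_0^T|r|(x_t,\pi_1^t,\pi_2^t)\,dt+\theta'|g(x_T)|\Big)
\]
is bounded by a constant that depends only on $\theta'$ and the data.
\item[(b)] If $q^*$, $r$ and $g$ are bounded, then the Shapley equation
\begin{equation}\label{SE}
w(t,x)=G(x)+\int_0^t\val\,[\mathcal Lw(s,\cdot)(x,\cdot,\cdot)]\,ds,\qquad 0\le t\le T,
\end{equation}
has a unique bounded solution, and $\mathbb M(x_0)=w(T,x_0)$. Moreover, with $w_t:=w(T-t,\cdot)$,
\begin{equation}\label{dynkin}
J(\pi_1,\pi_2)-\mathbb M(x_0)=\E\int_0^Te^{R_t}\big\{\mathcal Lw_t(x_t,\pi_1^t,\pi_2^t)-\val\,[\mathcal Lw_t(x_t,\cdot,\cdot)]\big\}dt .
\end{equation}
\end{description}
\end{lem}

In \eqref{SE}, $t$ is the remaining time. For $v\ge v_0$, let $\mathbb M_v$ be the model in which $q$, $r$ and $g$ are replaced by $0$ at all states with $V_0>v$. It is bounded and satisfies both assumptions with the same data. A call to it can be answered by one call to $\mathbb M$. Let $J_v$ be its criterion.

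\begin{lem}\label{trunc}
Under Assumptions \ref{A1} and \ref{A2}, for each $p>1$ there is a constant $K_p$ such that $|J-J_v|\le K_pv^{-1/p}$ for all pairs of policies. In particular, $\mathbb M(x_0)$ exists and $|\mathbb M(x_0)-\mathbb M_v(x_0)|\le K_pv^{-1/p}$.
\end{lem}

\begin{proof}
Let $E$ be the event that $V_0(x_t)\le v$ for all $t\le T$. On $E$, the two models give the same law to the path up to time $T$, and the same payoff. In $\mathbb M_v$ the states with $V_0>v$ are absorbing. Hence Lemma \ref{known}(a) gives $\Pp(E^c)\le e^{\rho_0T}v_0/v$, in both models. Now apply H\"older's inequality on $E^c$, and Lemma \ref{known}(a) with $\theta'=\theta p/(p-1)$. The upper and lower values of $\mathbb M$ are then both within $K_pv^{-1/p}$ of $\mathbb M_v(x_0)$. Letting $v\to\infty$ shows that they coincide.
\end{proof}

Finally, we describe the one-shot games by finitely many numbers. Let $d$ be the dimension of the space of functions on $A\times B$ that are polynomials of degree at most $D_0$. Choose points $(a_i,b_i)$, $1\le i\le d$, such that for each $z\in\R^d$ exactly one such function $\ell_z$ satisfies $\ell_z(a_i,b_i)=z_i$ for all $i$. Choose $K_0\ge1$ with $\sup|\ell_z|\le K_0|z|$, and put
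\begin{equation}\label{deff}
f(z):=\val \ell_z .
\end{equation}
For finite action sets, this is the value of a matrix game as a function of its entries.

The function $f$ is positively homogeneous and $K_0$-Lipschitz. It is also semialgebraic. Indeed, a mixed action matters only through finitely many moments, so by Carath\'eodory's theorem a bounded number of atoms suffices, and the Tarski--Seidenberg theorem applies. For the same reason, optimal mixed actions in $\ell_z$ can be chosen as Borel functions of $z$.

\section{The complexity of computing the value}\label{results}

Fix the data. Consider the algorithms that, for every model satisfying Assumptions \ref{A1} and \ref{A2}, return a number within $\eps$ of $\mathbb M(x_0)$ with probability at least $3/4$. Let $N(\eps)$ be the infimum of their worst-case costs.

We begin with two lower bounds, both proved in Appendix \ref{appA}. The first comes from near ties between actions, which occur at many scales and at many successive jumps.

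\begin{prop}\label{low1}
There are constants $c,\eps_0>0$ with the following property. If $\eps\le\eps_0$ and the positive integers $k,m$ satisfy
\[
km\le L,\qquad m\ge10^6,\qquad \frac{2000k}{T\sqrt m}\le h(k),
\]
then $N(\eps)\ge c\,\eps^{-2}e^{2k}/m$.
\end{prop}

The second comes from a search among states that are fast but rarely reached.

\begin{prop}\label{low2}
There is a constant $K$ such that $N(\eps)\ge2^{Th(L-K)/4-2}$ for all small $\eps$.
\end{prop}

Together, these two effects account for the whole cost.

\begin{thm}\label{main}
For the class of models satisfying Assumptions \ref{A1} and \ref{A2} with given data, the following assertions hold for all sufficiently small $\eps$.
\begin{description}
\item[(a)] Let $\kappa<\infty$. Put $\alpha=1/(3-2\kappa)$ if $\kappa\le1$, and $\alpha=\kappa$ if $\kappa\ge1$. Then
\[
\eps^{-2}\exp(cL^{\alpha})\le N(\eps)\le\eps^{-2}\exp(KL^{\alpha}).
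\]
\item[(b)] Let $\kappa=\infty$ and fix any $p>1$. Then $\exp(c/\eps)\le N(\eps)\le\exp(K\eps^{-p})$.
\item[(c)] Each player has an $\eps$-optimal on-line method whose cost satisfies the upper bound in (a) or (b), respectively.
\end{description}
\end{thm}

\begin{proof}
\emph{Lower bounds.} For $\kappa>1$, including $\kappa=\infty$, use Proposition \ref{low2}. For $\kappa\le1$, put $K'=\max\{10^6,(2000/(TL_0))^2\}$ and
\[
k=\big\lfloor (L/(2K'))^{\alpha}\big\rfloor,\qquad m=\lceil K'k^{2-2\kappa}\rceil .
\]
Then $km\le2K'k^{3-2\kappa}\le L$ and $2000k/(T\sqrt m)\le L_0k^\kappa\le h(k)$. Proposition \ref{low1} gives $N(\eps)\ge\eps^{-2}e^k$ for small $\eps$.

\emph{Upper bounds and part (c).} We apply Theorem \ref{upper} below, with $p=2$ when $\kappa<\infty$. It gives the cost $\eps^{-2}\exp(K(\beta+\gamma^2L+\ln L))$ for every $\beta\ge1$ with $\bar\gamma\le\gamma_0$. Here $\gamma$ and $\bar\gamma$ are defined in \eqref{gammas}, and $\gamma_0$ is a constant.

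If $\kappa<1$, take $\beta=L^\alpha$. Since $(1+u)^s/(\beta+u)\le\beta^{s-1}$ for $0\le s\le1$, we have
\[
\gamma\le K\beta^{\kappa-1},\qquad \bar\gamma\le K(\beta^{\kappa-1}+\beta^{-1/2}).
\]
Hence $\bar\gamma\le\gamma_0$ for small $\eps$, and $\gamma^2L\le K\beta^{2\kappa-2}\beta^{3-2\kappa}=K\beta$.

If $1\le\kappa<\infty$, the numerators in \eqref{gammas} are at most $KL^\kappa$, and we take for $\beta$ a large multiple of $L^\kappa$. If $\kappa=\infty$, they are at most $K\eps^{-p}$, and we take a large multiple of $\eps^{-p}$. In both cases $\bar\gamma\le\gamma_0$ and $\gamma^2L\le\beta$.
\end{proof}

\begin{rem}
The games used for the lower bounds have finitely many states, $r=0$, a bounded $g$ and an inactive player 2. The bounds remain true if the algorithm knows everything except $g$. In particular, even for bounded rates, no algorithm has cost $\eps^{-2}$ times a power of $\ln(1/\eps)$.
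\end{rem}

\section{Algorithm}\label{algo}

The basic step estimates the value $f(Q)$ of a one-shot game from noisy observations of $Q$, with very small bias. A multilevel sum that uses only the Lipschitz property pays for each of the $n$ scales twice, once in the variance and once in the cost. The next result, proved in Appendix \ref{appB}, pays only once.

\begin{prop}\label{key}
Let $f$ be semialgebraic and Lipschitz on $\mathcal C=[-1,1]^d$. There is a constant $K_1$, depending only on $f$, with the following property. Let $Q\in\mathcal C$ be unknown and let $n\ge0$. Suppose that one can draw independent copies of
\begin{description}
\item[(i)] random vectors $\hat Q_l$, $0\le l\le n$, with $\|\hat Q_l-Q\|_2\le2^{-l}$ and cost at most $4^lF_l$, where $0\le F_0\le\dots\le F_n$;
\item[(ii)] a random vector $Y$ with $|\E Y-Q|\le2^{-n}$, $\|Y\|_2\le1$ and cost at most $F$.
\end{description}
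Then a procedure that depends only on $f$ and $n$ returns a random number $W$ with
\[
|\E W-f(Q)|\le K_12^{-n},\qquad \|W\|_2\le K_1,
\]
at cost at most $K_1(F+F_0+\dots+F_n)$.
\end{prop}

We apply this to the function \eqref{deff}, and we may assume $K_1\ge K_0$. Put
\[
\rho:=1+\rho_0,\qquad \eta:=\frac1{8\rho\sqrt d},\qquad \gamma_0:=\frac{\eta}{2K_1^2}.
\]
Fix $p>1$ and let $v:=(4K_p/\eps)^p$, so that the error in Lemma \ref{trunc} is $\eps/4$. The algorithm works with $\mathbb M_v$. In the rest of this section, $q,r,G$ and $w$ refer to that model.

Given a parameter $\beta\ge1$, define
\begin{align*}
\lambda(x)&:=1+h(\ln\min\{V_0(x),v\}), & \zeta(x)&:=\big(\theta r(x,a_i,b_i)-q(x,a_i,b_i)\big)_{i\le d},\\
\Lambda(x)&:=\lambda(x)+|\zeta(x)|, & \beta(x)&:=\beta+\frac{\ln V_0(x)}{4T},
\end{align*}
and the weight
\begin{equation}\label{weight}
\omega(t,x):=\omega_0V_0(x)^{1/4}e^{t\beta(x)}=\omega_0e^{\beta t}V_0(x)^{(1+t/T)/4}.
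\end{equation}
By Assumption \ref{A1}(iii), we can choose $\omega_0$, depending only on the data, such that
\begin{equation}\label{Gbound}
\Lambda(x)G(x)\le\eta\,\lambda(x)\,\omega(0,x)\qquad\text{for all }x .
\end{equation}
For all $x$ we have $\lambda(x)/\beta(x)\le\gamma$ and $\Lambda(x)/\beta(x)\le\bar\gamma$, where
\begin{equation}\label{gammas}
\gamma:=\sup_{0\le u\le\ln v}\frac{1+h(u)}{\beta+u/(4T)},\qquad
\bar\gamma:=\sup_{0\le u\le\ln v}\frac{1+h(u)+\sqrt d\,(h(u)+\theta\bar r(u))}{\beta+u/(4T)} .
\end{equation}
Note that $\gamma$ does not involve the payoff rate.

Next, define the vectors
\begin{gather*}
Z(t,x):=\Big(q(x,a_i,b_i)\int_Sw(t,y)p(dy|x,a_i,b_i)\Big)_{i\le d},\\
H(t,x):=\zeta(x)w(t,x)+Z(t,x),\qquad Q(t,x):=\frac{H(t,x)}{\lambda(x)\omega(t,x)} .
\end{gather*}
Assumption \ref{A2} gives $\mathcal Lw(t,\cdot)(x,\cdot,\cdot)=\ell_{H(t,x)}$. So the Shapley equation reads
\begin{equation}\label{SE2}
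w(t,x)=G(x)+\int_0^tf(H(s,x))\,ds=G(x)+\int_0^t\lambda(x)\omega(s,x)f(Q(s,x))\,ds .
\end{equation}

Algorithm \ref{alg} consists of four procedures. \textsc{Path} estimates $w(\cdot,y)$, \textsc{Jump} estimates $Z(\cdot,x)$, \textsc{Solve} estimates $w(\cdot,x)$ and $H(\cdot,x)$, and $W_n$ estimates $f(Q(t,x))$. Every run uses fresh randomness. Each output is a Borel function of the arguments and of that randomness.

\begin{algorithm}[!htb]
\caption{A randomized value iteration}\label{alg}
$\textsc{Path}_n(t,y,\chi)$, for $1\le\chi\le\Lambda(y)/\lambda(y)$:\\
\Indp
set $\mu=\big(K_1\chi\lambda(y)/(\eta\beta(y))\big)^2$\;
draw a Poisson process $\{s_k\}$ on $[0,t]$ with intensity $\mu\beta(y)e^{-\beta(y)(t-s)}$\;
return the function $\displaystyle s\mapsto G(y)+\frac{\lambda(y)\omega(t,y)}{\mu\beta(y)}\sum_{s_k\le s}W_{n-1}(s_k,y)$ on $[0,t]$\;
\Indm
\BlankLine
$\textsc{Jump}_n(t,x)$:\\
\Indp
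draw $y_i$ from $p(\cdot|x,a_i,b_i)$ for $i=1,\dots,d$\;
return the function $\big(q(x,a_i,b_i)\,\textsc{Path}_n(t,y_i,1)\big)_{i\le d}$\;
\Indm
\BlankLine
$\textsc{Solve}_n(t,x)$:\\
\Indp
let $\hat Z$ be the average of $4^n$ runs of $\textsc{Jump}_n(t,x)$\;
solve $\hat w(s)=G(x)+\int_0^sf(\zeta(x)\hat w(s')+\hat Z(s'))\,ds'$ on $[0,t]$\;
return $\hat w$ and $\hat H=\zeta(x)\hat w+\hat Z$\;
\Indm
\BlankLine
$W_n(t,x)$:\\
\Indp
if $n=-1$, return $0$\;
otherwise return the output of Proposition \ref{key}, applied with\\
$\hat Q_l=\hat H(t)/(\lambda(x)\omega(t,x))$, where $\hat H$ comes from $\textsc{Solve}_l(t,x)$, and\\
$Y=\big[\zeta(x)\,\textsc{Path}_n\big(t,x,\tfrac{\Lambda(x)}{\lambda(x)}\big)(t)+\textsc{Jump}_n(t,x)(t)\big]/(\lambda(x)\omega(t,x))$\;
\Indm
\end{algorithm}

To estimate the value, run $\textsc{Solve}_n(T,x_0)$ and return $\hat w(T)$. To play, run $\textsc{Solve}_n(T,X_k)$ at each time $T_k<T$. Until the next jump, use at time $t$ an optimal mixed action of the one-shot game $\ell_{\hat H(T-t)}$. Once the process has left $\{V_0\le v\}$, use a fixed action and make no more calls.

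\begin{thm}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\eps$ be small. Suppose that $\beta\ge1$ and $\bar\gamma\le\gamma_0$. Then there is an integer $n$, depending only on $\eps,\beta,p$ and the data, such that:
\begin{description}
\item[(a)] the estimate of the value satisfies $\|\hat w(T)-\mathbb M(x_0)\|_2\le\eps/2$, and so is within $\eps$ of the value with probability at least $3/4$;
\item[(b)] the on-line method above is $\eps$-optimal, for either player;
\item[(c)] both have cost at most $\eps^{-2}\exp\big(K(\beta+\gamma^2L+\ln L)\big)$, where $K$ does not depend on $\beta$.
\end{description}
\end{thm}

Appendix \ref{appC} contains the proof.

\begin{rem}
The cost counts simulator calls only. Between calls, the algorithm also solves scalar differential equations and evaluates fixed semialgebraic maps. The constant $K_1$ comes from a stratification of $f$, and we give no explicit bound for it in terms of the action sets.
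\end{rem}

\section{Examples}\label{examples}

The following two models illustrate the upper bounds. The lower bounds concern the worst model of a class, and are not claimed for these particular games.

\begin{exm}
In the game of scissors, paper and stone of \cite[Example 6.1]{ZGX}, the state lies in a half-line and each player has three actions. The jump rate is bounded, and the payoffs grow like $\sqrt{\ln(1+x)}$. The drift and payoff conditions are verified there with $V_0(x)=1+x$. So Assumption \ref{A1} holds with $\kappa=0$. By Theorem \ref{main}, the value and $\eps$-optimal play require at most $\eps^{-2}\exp(K\ln^{1/3}(1/\eps))$ calls on average.
\end{exm}

\begin{exm}\label{net}
Consider a network with any number of stations. The state $x$ lists the queue lengths, and $|x|_1$ is the total number of customers. The players have finite action sets with $|A|\ge2$, and they influence arrivals, services and routing. Customers arrive one at a time, at total rate at most $\bar a>0$. Services are completed at total rate at most $\bar s(1+|x|_1)^\kappa$, where $0\le\kappa\le1$. A served customer moves to another station or leaves. The case $\kappa=1$ includes stations with infinitely many servers. Suppose that $|r|$ and $|g|$ are at most $M_0+\sqrt{|x|_1/2}$, and that the network starts empty.
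\end{exm}

\begin{prop}
In Example \ref{net}, the value within $\eps$ and $\eps$-optimal play can be obtained at cost $\eps^{-2}\exp(KL^{1/(3-2\kappa)})$ for small $\eps$. The constant $K$ does not depend on the number of stations.
\end{prop}

\begin{proof}
Take $V_0(x)=e^{|x|_1}$. Only arrivals increase $V_0$, so Assumption \ref{A1}(i) holds with $\rho_0=\bar a(e-1)$. Part (ii) holds with $L_0=\bar a+\bar s$, part (iii) is immediate, and $v_0=1$. Apply Theorem \ref{main}.
\end{proof}

\section{Conclusion}\label{concl}

We have determined the number of simulator calls needed to compute the value of a finite-horizon zero-sum risk-sensitive continuous-time game on a Borel state space, under Assumptions \ref{A1} and \ref{A2}. The answer is governed by the growth of the transition rates relative to $\ln V_0$. For $\kappa<1$, the value and an approximate Nash equilibrium can be computed almost at the Monte Carlo rate. Under the bound $q^*\le L_0V_0$ used in the existence theory, the value still exists, but computing it takes exponentially many calls in the worst case.

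We have not determined the best constants in the exponents, or their dependence on the number of actions.

\begin{appendices}

\section{Proofs of Propositions \ref{low1} and \ref{low2}}\label{appA}

\textbf{Layered games.} Fix $u\ge0$, a rate $0<\lambda\le h(u)$ and an integer $k\ge 0$. Choose an affine function $\iota:A\to[0,1]$ that takes the values $0$ and $1$.

The states other than $x_0$ form finite layers $k,k-1,\dots,0$, and layer $k$ consists of a single root. We put $V_0(x_0)=1$ and $V_0=e^u$ elsewhere. The state $x_0$ jumps to the root at rate $\min\{\rho_0,L_0\}e^{-u}$. A state $x$ in layer $j\ge1$ has two distributions $p_0^x,p_1^x$ on layer $j-1$. It jumps at rate $\lambda$ according to $(1-\iota(a))p_0^x+\iota(a)p_1^x$.

The states of layer $0$ are absorbing and carry numbers $\mathsf v(x)\in[-1,1]$. Let $g_0=1-e^{-\theta M_0}$. We put $G=1+g_0\mathsf v$ on layer $0$, $G=1$ elsewhere, and $r=0$. Then Assumptions \ref{A1} and \ref{A2} hold.

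Extend $\mathsf v$ upwards by $\mathsf v(x)=\max_{i=0,1}\int\mathsf v\,dp_i^x$, and put $\mathsf v(x_0)=\mathsf v(\mathrm{root})$. Let $\psi_x(t)$ be the probability of reaching layer $0$ from $x$ within time $t$. It does not depend on the actions. Direct substitution shows that $1+g_0\psi_x(t)\mathsf v(x)$ solves \eqref{SE}. Hence, with $\psi:=\psi_{x_0}(T)$,
\begin{equation}\label{layer}
\mathbb M(x_0)=1+g_0\psi\,\mathsf v(\mathrm{root}),\qquad
\psi\ge c\,e^{-u}\,\Pp(\tau_1+\dots+\tau_k\le T/2),
\end{equation}
where the $\tau_i$ are independent exponential variables with rate $\lambda$.

\begin{proof}[Proof of Proposition \ref{low2}]
Take $u=L-K$, $\lambda=h(u)$ and $k=\lfloor\lambda T/4\rfloor$. By Markov's inequality, the probability in \eqref{layer} is at least $1/2$. So $g_0\psi>2\eps$ if $K$ is large.

Let the layers form a binary tree, in which $p_0^x$ and $p_1^x$ select the two children of $x$. Compare the game in which all leaves carry $0$ with the game in which one leaf $y$ carries $1$. Their values differ by more than $2\eps$, and the runs of an algorithm on them agree until it makes a call at $y$. So in the first game a correct algorithm makes a call at $y$ with probability at least $1/2$. Summing over $y$ gives $N(\eps)\ge2^{k-1}$.
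\end{proof}

\textbf{Random trees.} Fix integers $m,D\ge1$ and put $\Delta_j=2^{-jm}$. We define a law $\nu_j$ and a function $\chi_j$ on its support. Let $\nu_0$ be uniform on $\{\pm1\}$, and let $\chi_0(s)=s$. For $j\ge1$, put $\delta_l=2^{-l}\Delta_{j-1}$ for $1\le l\le m$, and
\[
\nu_j(0)=\frac12,\quad \nu_j(\pm\delta_l)=\frac1{4m},\qquad
\chi_j(\pm\delta_l)=\frac1{\delta_l},\quad \chi_j(0)=-\frac1m\sum_{l=1}^m\frac1{\delta_l}.
\]
Then $\int\chi_j\,d\nu_j=0$ and $|\chi_j|\le1/\Delta_j$. For $j\ge1$ we also have $\int s^+\chi_j(s)\,\nu_j(ds)=1/4$.

Consider a complete $D$-ary tree whose leaves have height $0$. We label it from the top. If a node of height $j+1$ has label $\mu$, where $|\mu|\le\Delta_j/2$, then its children receive independent labels with law $(1+\mu\chi_j)\nu_j$. Let $P^j_\mu$ be the law of a tree of height $j$ whose root has label $\mu$. Let $\bar P^j=\int P_\mu^j\,\nu_j(d\mu)$. The corresponding expectations are $E^j_\mu$ and $\bar E^j$.

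\begin{lem}\label{info}
Put $I_j=(256/m)^j$. Let a randomized procedure adaptively read the labels of $N$ leaves, where $N$ may be random. Let $\mathcal F$ be generated by its private randomness and its observations.
\begin{description}
\item[(a)] For a tree of height $j$ with root label $\mu$, \ $\bar E^j\big[\bar E^j[\chi_j(\mu)\,|\,\mathcal F]^2\big]\le I_j\,\bar E^jN$.
\item[(b)] For a tree of height $j+1$ and $|\mu|\le\Delta_j/2$, the relative entropy on $\mathcal F$ satisfies
\[
\mathrm{KL}(P_0^{j+1}\,\|\,P_\mu^{j+1})\le\mu^2I_j\,E_0^{j+1}N .
\]
\end{description}
\end{lem}

\begin{proof}
Part (a) is clear for $j=0$. We assume (a) for $j$, and prove (b) for $j$ and (a) for $j+1$. By conditioning on the private randomness, we may assume that the procedure is deterministic. We may also assume that it reads no leaf twice. We drop the superscript $j+1$.

Under $P_0$, the $D$ subtrees of the root are independent with law $\bar P^j$. Let $\mu_i$ be the label of the root of subtree $i$. Let $\mathcal F_t$ be the information after $t$ readings, and put $M_t^i=E_0[\chi_j(\mu_i)|\mathcal F_t]$. An atom of $\mathcal F_t$ fixes the labels of some leaves, so it is a product of events in the subtrees. Therefore $M_t^i$ depends only on the leaves read in subtree $i$, and the likelihood ratio on $\mathcal F_t$ is
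\[
\frac{dP_\mu}{dP_0}=Z_t(\mu):=\prod_{i}(1+\mu M_t^i).
\]
Put $\Sigma_t=\sum_iM_t^i$ and $U_t=\sum_i(M_t^i)^2$. We omit $t$ for terminal values. Since $|\mu M_t^i|\le1/2$, and $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$,
\begin{equation}\label{LR}
\exp(\mu\Sigma_t-\mu^2U_t)\le Z_t(\mu)\le\exp(\mu\Sigma_t).
\end{equation}
Apply (a) to subtree $i$, regarding the other subtrees as private randomness, and sum over $i$. This gives $E_0U\le I_jE_0N$. As $E_0\Sigma=0$, \eqref{LR} yields $-E_0\ln Z(\mu)\le\mu^2I_jE_0N$, which is (b).

The martingales $M^i$ start at $0$, and at most one of them moves at each step. Hence $E_0\Sigma^2=E_0U$. Put $R^2=\max_t(\Sigma_t^2+U_t)$. By Doob's inequality,
\begin{equation}\label{doob}
E_0R^2\le8I_jE_0N .
\end{equation}

Let $\delta_l=2^{-l}\Delta_j$, $\bar Z_l=(Z(\delta_l)+Z(-\delta_l))/2$ and $B_l=\{\delta_lR>1\}$. By \eqref{LR},
\[
e^{-\delta_l^2U}\cosh(\delta_l\Sigma)\le\bar Z_l\le\cosh(\delta_l\Sigma).
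\]
So $|\bar Z_l-1|\le\delta_l^2R^2$ outside $B_l$. On $B_l$, consider the first $t$ with $\delta_l^2(\Sigma_t^2+U_t)>1$. The increments of $\delta_l\Sigma_t$ are at most $1$ in absolute value, so $Z_t(\pm\delta_l)\le e^2$ at that time. Optional stopping gives $E_0[\bar Z_l;B_l]\le e^2P_0(B_l)$.

The density of $\bar P$ with respect to $P_0$ on $\mathcal F$ is
\[
\Xi:=\frac1{2m}\sum_l(1+\bar Z_l)\ge\frac12 .
\]
The conditional mean of $\chi_{j+1}$ under $\bar P$ is $\Gamma/\Xi$, where $\Gamma=\frac1{2m}\sum_l(\bar Z_l-1)/\delta_l$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_2$ collects the indices $l$ for which $B_l$ occurs. Then
\[
|\Gamma_1|\le\frac{R^2}{2m}\sum_{l:\ \delta_lR\le1}\delta_l\le\frac Rm .
\]
By the Cauchy--Schwarz inequality,
\[
E_0\frac{\Gamma_2^2}{\Xi}\le\frac1{2m}\sum_l\frac{E_0[1+\bar Z_l;B_l]}{\delta_l^2}
\le\frac{1+e^2}{2m}\,E_0\sum_{l:\ \delta_lR>1}\delta_l^{-2}\le\frac6mE_0R^2 .
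\]
Thus $\bar E(\Gamma/\Xi)^2=E_0[\Gamma^2/\Xi]\le16E_0R^2/m$. Finally use \eqref{doob} and $E_0N\le2\bar EN$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low1}]
Put $z_0=0$ and $z_j=z_{j-1}+4^{1-j}\int s^+\nu_j(ds)$, so that $0\le z_j\le1/6$. From a labelled tree of height $k$ we build a layered game with
\[
u=k,\qquad \lambda=\frac{2000k}{T\sqrt m}.
\]
Layer $j$ contains the nodes of height $j$, and the leaves carry their labels. At a node $x$ of height $j\ge1$, the law $p_1^x$ is uniform on the children. The law $p_0^x$ enters a separate chain, which descends through the layers to a state carrying $z_{j-1}$. Hence $\mathsf v(x)$ is the maximum of $z_{j-1}$ and the average of $\mathsf v$ over the children. Only the labels of the leaves affect the game, and a call reveals at most one of them.

Define the \emph{ideal value} of a node of height $j\ge1$ and label $\mu$ as $z_{j-1}+4^{1-j}\mu^+$. For a leaf it is the label. Given $\mu$, the ideal values of the children are independent, lie in $[-1,1]$ and have mean $z_{j-1}+4^{1-j}\mu$. By induction on $j$,
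\begin{equation}\label{conc}
E_\mu^j\big|\mathsf v(\mathrm{root})-z_{j-1}-4^{1-j}\mu^+\big|\le j/\sqrt D .
\end{equation}

Each $\tau_i$ is at most $T/(2k)$ with probability $1-e^{-1000/\sqrt m}\ge500/\sqrt m$. Since $500\ge64e^2$, \eqref{layer} gives
\[
\psi\ge c\,(64e/\sqrt m)^k .
\]
Put $\mu_*=4^k\eps/(g_0\psi)$. As $2^m\sqrt m\le e^{3m/4}$ and $km\le L$,
\[
2^{km}\mu_*\le K\eps\,(2^m\sqrt m)^k\le K\eps^{1/4}.
\]
So for small $\eps$ we have $\mu_*\le2^{-km}\le\Delta_{k-1}/2$, and $\mu_*$ is an admissible root label.

For $\mu\in\{0,\mu_*\}$, put $y_\mu=1+g_0\psi(z_{k-1}+4^{1-k}\mu)$. These two numbers differ by $4\eps$. By \eqref{layer} and \eqref{conc}, we can take $D$ so large that $|\mathbb M(x_0)-y_\mu|<\eps$ with $P_\mu^k$-probability at least $7/8$. The output of a correct algorithm is then at distance less than $2\eps$ from $y_\mu$ with probability at least $5/8$.

Hence $P_0^k$ and $P_{\mu_*}^k$ are at total variation distance at least $1/4$ on $\mathcal F$. Pinsker's inequality and Lemma \ref{info}(b) give $1/8\le\mu_*^2I_{k-1}E_0^kN$. The worst-case cost is therefore at least
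\[
E_0^kN\ge\frac{g_0^2\psi^2}{8\cdot16^k\eps^2}\Big(\frac m{256}\Big)^{k-1}\ge\frac{c\,e^{2k}}{m\,\eps^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{key}}\label{appB}

In this appendix, constants depend only on $f$. We use the regular stratification theorem of Kurdyka and Paw\l ucki \cite{KP}, in the form of \cite[Theorem 2.6 and Remark 2.2]{KPV} with two derivatives. For a semialgebraic Lipschitz function $f$ on $\mathcal C$, it states the following.

\emph{The cube $\mathcal C$ has a finite partition into semialgebraic strata, such that the frontier of each stratum is a union of strata of smaller dimension. After an orthogonal change of coordinates, each stratum of positive dimension is a graph $\{(s,\phi(s)):s\in U\}$, with $U$ open in a Euclidean space and $\phi$ Lipschitz. (For an open stratum, $\phi$ is absent.) The function $f_*(s)=f(s,\phi(s))$ is of class $C^2$, with $|\nabla f_*|\le K$ and $|\nabla^2f_*(s)|\le K/\dist(s,\partial U)$.}

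Order the strata by increasing dimension, and let $E_1,\dots,E_\nu$ be their closures. Define a bounded map $\nabla_j:E_j\to\R^d$ as follows. On a stratum of positive dimension it is $(\nabla f_*(s),0)$, in the coordinates above. On the frontier, and on a stratum that is a point, it is $0$. For $z,z'\in E_j$, put
\[
\varrho_j(z)=\dist(z,E_1\cup\dots\cup E_{j-1}),\qquad
\vartheta_j(z,z')=\min\{1,|z-z'|/\varrho_j(z)\}.
\]
Here $\varrho_1=\infty$, and $\vartheta_j=1$ when $\varrho_j(z)=0$.

\begin{lem}\label{geom}
For $z,z'\in E_j$ and $\vartheta=\vartheta_j(z,z')$,
\[
|\nabla_j(z')-\nabla_j(z)|\le K\vartheta,\qquad
|f(z)-f(z')-\nabla_j(z')\cdot(z-z')|\le K\vartheta|z-z'| .
\]
\end{lem}

\begin{proof}
We may assume that the stratum has positive dimension. The map $\phi$ extends to a Lipschitz map on $\overline U$, and its graph over $\partial U$ is the frontier of the stratum. Hence there is $K'\ge1$ with $\varrho_j(z)\le K'\dist(s,\partial U)$ for $z=(s,\phi(s))$.

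Suppose that $\vartheta<1/(2K')$. Then $z$ and $z'=(s',\phi(s'))$ both lie in the stratum. The segment $[s,s']$ lies in $U$, at distance at least $\varrho_j(z)/(2K')$ from $\partial U$. Both bounds follow from Taylor's formula for $f_*$. If $\vartheta\ge1/(2K')$, they hold because $\nabla_j$ is bounded and $f$ is Lipschitz.
\end{proof}

Put $\delta_l=2^{-l}$ and $\sigma_j=\dist(Q,E_j)$. Define
\[
\varpi_l=\sum_{j=1}^\nu\min\Big\{\frac{\sigma_j}{\delta_l},\frac{\delta_l}{\sigma_j}\Big\},\qquad
j_l^*=\min\{j:\sigma_j\le\delta_l\},
\]
where a term with $\sigma_j=0$ is $0$. Then $\sum_l\varpi_l\le4\nu$, and $j_l^*$ is nondecreasing in $l$. The number $\varpi_l$ is small unless $\delta_l$ is comparable with one of the distances $\sigma_j$. At scale $\delta_l$, the procedure tries to identify $j_l^*$ and linearizes $f$ along that stratum.

\medskip
\emph{Step 1: sequential tests.} A \emph{reading} at level $l$ is the coordinatewise median of five copies of $\hat Q_l$, projected onto $\mathcal C$. Let $\xi$ be its distance from $Q$. If a median is far from the true coordinate, then so are three of the five copies. So Chebyshev's inequality gives $\Pp(\xi>s\delta_l)\le Ks^{-6}$, and $\E\xi^4\le K\delta_l^4$. Fix a constant $R\ge2$ with $\Pp(\xi>(R-1)\delta_l)\le1/324$.

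A reading \emph{votes against} $E_j$ if its distance from $E_j$ exceeds $R\delta_l$. The test of $E_j$ at level $l$ takes fresh readings one at a time. After each reading, it stops and \emph{keeps} $E_j$ unless the votes against $E_j$ form a strict majority. If they still do after $n-l+1$ readings, it \emph{discards} $E_j$.

Among $i$ independent events of probability at most $1/324$, at least half occur with probability at most $2^i324^{-i/2}=9^{-i}$. This has two consequences.
\begin{itemize}
\item If $\sigma_j\le\delta_l$, the test discards $E_j$ with probability at most $9^{-(n-l+1)}$. It takes at most two readings on average.
\item If $\sigma_j\ge2R\delta_l$, the test keeps $E_j$ with probability at most $\sum_{i\ge1}9^{-i}=1/8$.
\end{itemize}
At \emph{stage} $l=0,1,\dots,n$, we test at level $l$ every set that has not yet been discarded. Suppose that $\sigma_j>\delta_l$. Since $\sigma_j\le2\sqrt d$, at least $\log_2(\sigma_j/\delta_l)-K$ stages $l'<l$ satisfy $\sigma_j\ge2R\delta_{l'}$. Hence
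\begin{equation}\label{surv}
\Pp(E_j\text{ is not discarded before stage }l)\le K(\delta_l/\sigma_j)^3\qquad\text{if }\sigma_j>\delta_l .
\end{equation}

\emph{Step 2: affine approximations.} At the end of stage $l$, take one more reading at level $l$, with error $\xi$. Let $j$ be the least index that has not been discarded. Let $z'$ be a point of $E_j$ nearest to the reading, chosen in a semialgebraic way. Put
\[
\Phi_l(z)=f(z')+\nabla_j(z')\cdot(z-z'),\qquad z\in\R^d .
\]
If all sets have been discarded, let $\Phi_l$ be constant, equal to the value of $f$ at the reading.

Fix points $z_j\in E_j$ nearest to $Q$. We claim that
\begin{equation}\label{claim}
4^l\,\E(\Phi_l(Q)-f(Q))^2+\E\big|\nabla\Phi_l-\nabla_{j_l^*}(z_{j_l^*})\big|\le K(\varpi_l+9^{l-n}).
\end{equation}

First consider the event that $j=j_l^*$. Then $\sigma_j\le\varpi_l\delta_l$ and $|z'-z_j|\le2(\xi+\delta_l)$. For $i<j$ we have $\delta_l/\sigma_i\le\varpi_l$. If $\varpi_l\le1/2$, it follows that $\dist(z_j,E_i)\ge\sigma_i-\delta_l\ge\delta_l/(2\varpi_l)$. So
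\[
\vartheta_j(z_j,z')\le4\varpi_l(1+\xi/\delta_l),
\]
and this is trivially true also when $\varpi_l>1/2$. Lemma \ref{geom} now gives
\begin{gather*}
|\nabla\Phi_l-\nabla_j(z_j)|\le K\varpi_l(1+\xi/\delta_l),\\
|\Phi_l(Q)-f(Q)|\le|\Phi_l(z_j)-f(z_j)|+K\sigma_j\le K\varpi_l\delta_l(1+\xi/\delta_l)^2 .
\end{gather*}
As $\E\xi^4\le K\delta_l^4$ and $\varpi_l\le\nu$, this event contributes at most $K\varpi_l$ to \eqref{claim}.

On the complementary event, either $E_{j_l^*}$ has been discarded, or some $E_i$ with $\sigma_i>\delta_l$ has not. By Step 1, this has probability at most $K(9^{l-n}+\varpi_l)$. The event is independent of $\xi$. The gradients are bounded, and $|z'-Q|\le2\xi+\sigma_j$ gives in all cases
\[
|\Phi_l(Q)-f(Q)|\le K\Big(\xi+\delta_l+\sum_{i:\ \sigma_i>\delta_l}\sigma_i\mathbf 1\{E_i\text{ not discarded}\}\Big).
\]
By \eqref{surv}, the second moment of the last sum is at most $K\delta_l^2\varpi_l$. This proves \eqref{claim}.

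Put $\Psi_l=\Phi_l-\Phi_{l-1}$, with $\Phi_{-1}=0$. The right side of \eqref{claim} has a bounded sum over $0\le l\le n$, and $j_l^*$ changes fewer than $\nu$ times. Therefore
\begin{equation}\label{sums}
\sum_{l=0}^n\big(4^l\,\E\Psi_l(Q)^2+\E|\nabla\Psi_l|\big)\le K .
\end{equation}

\emph{Step 3: the estimator.} Draw a level $l\ge0$ with probability $p_l=\frac34\,4^{-l}$. If $l>n$, return $W=0$. Otherwise run the stages $0,\dots,l$. Let $\bar Y$ be the average of $1+\lfloor4^l|\nabla\Psi_l|\rfloor$ fresh copies of $Y$, and return
\[
W=\Psi_l(\bar Y)/p_l .
\]
Since $\Psi_l$ is affine, $\E W=\sum_{l\le n}\E\Psi_l(\E Y)=\E\Phi_n(\E Y)$. By \eqref{claim} and $|\E Y-Q|\le2^{-n}$, this is within $K2^{-n}$ of $f(Q)$. Further,
\[
\E[\Psi_l(\bar Y)^2\,|\,\Psi_l]\le\Psi_l(\E Y)^2+4^{-l}|\nabla\Psi_l|\le2\Psi_l(Q)^2+K4^{-l}|\nabla\Psi_l| .
\]
So $\E W^2\le K$, by \eqref{sums}.

\medskip
\emph{Step 4: the cost.} The decision to draw a copy never depends on that copy. Hence expected costs add. By \eqref{sums}, the expected number of copies of $Y$ is at most $K$.

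Stage $l$ is run with probability at most $4^{-l}$, independently of the tests. By Step 1, it then takes at most $K(1+(n-l+1)\varpi_l)$ readings on average. Each reading costs at most $5\cdot4^lF_l$. Since $(n-l+1)F_l\le F_0+\dots+F_n$ and $\sum_l\varpi_l\le4\nu$, all readings together cost at most $K(F_0+\dots+F_n)$. \qed

\section{Proof of Theorem \ref{upper}}\label{appC}

We work in $\mathbb M_v$ until Step 5. The hypothesis $\bar\gamma\le\gamma_0$ implies
\begin{equation}\label{small}
2K_1\bar\gamma\le\eta,\qquad 4K_0\bar\gamma\le1,\qquad K_1(K_1\bar\gamma/\eta)^2\le1/2 .
\end{equation}
We shall use repeatedly that $\int_0^s\omega(s',x)\,ds'\le\omega(s,x)/\beta(x)$.

\medskip
\emph{Step 1: the weight.} Let $y$ have law $p(\cdot|x,a,b)$, and write $q=q(x,a,b)$. Assumption \ref{A1}(i) says that $q\,\E V_0(y)\le(q+\rho_0)V_0(x)$. By Jensen's inequality, for $0\le\tau\le1$,
\begin{equation}\label{jensen}
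q\,\E V_0(y)^\tau\le(q+\rho_0)V_0(x)^\tau\le\rho\lambda(x)V_0(x)^\tau .
\end{equation}
The power of $V_0$ in \eqref{weight} is at most $1/2$. So for $s,t\in[0,T]$,
\begin{equation}\label{drift}
q\,\E\omega(s,y)\le\rho\lambda(x)\omega(s,x),\qquad
q^2\,\E[\omega(t,y)\omega(s,y)]\le\rho\lambda(x)^2\omega(t,x)\omega(s,x).
\end{equation}

The number $Q^*=\sup_{t,x}|Q(t,x)|$ is finite, because the model is bounded. By \eqref{SE2}, \eqref{Gbound} and \eqref{small}, we have $\Lambda|w|\le\eta(1+Q^*)\lambda\omega$. In particular $|w|\le\eta(1+Q^*)\omega$. With \eqref{drift} this gives
\[
Q^*\le(1+\rho\sqrt d)\,\eta\,(1+Q^*)\le(1+Q^*)/4 .
\]
Thus $|Q(t,x)|\le1$, and $Q(t,x)\in\mathcal C$.

\medskip
\emph{Step 2: the errors.} We prove by induction on $n\ge-1$ that, for all $(t,x)$,
\begin{equation}\label{ind}
|\E W_n(t,x)-f(Q(t,x))|\le K_12^{-n},\qquad \|W_n(t,x)\|_2\le K_1 .
\end{equation}
This holds for $n=-1$, since $|f(Q)|\le K_0\le K_1$. Suppose that it holds for all indices less than $n$.

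Let $\tilde w=\textsc{Path}_n(t,y,\chi)$. The Poisson intensity equals $\mu\beta(y)\omega(s,y)/\omega(t,y)$. The formulas for the mean and variance of a Poisson sum give
\begin{gather*}
\E\tilde w(s)=G(y)+\int_0^s\lambda(y)\omega(s',y)\,\E W_{n-1}(s',y)\,ds',\\
\mathrm{Var}\,\tilde w(s)\le\frac{K_1^2\lambda(y)^2}{\mu\beta(y)^2}\,\omega(t,y)\omega(s,y)=\frac{\eta^2}{\chi^2}\,\omega(t,y)\omega(s,y).
\end{gather*}
We have $\chi\lambda(y)/\beta(y)\le\bar\gamma$. So \eqref{SE2}, \eqref{Gbound}, \eqref{small} and \eqref{ind} yield, for $s\le t$,
\begin{equation}\label{path}
\chi|\E\tilde w(s)-w(s,y)|\le\eta2^{-n}\omega(s,y),\qquad
\chi\|\tilde w(s)\|_2\le3\eta\sqrt{\omega(t,y)\omega(s,y)} .
\end{equation}
Let $\tilde Z=\textsc{Jump}_n(t,x)$. By \eqref{path} with $\chi=1$, \eqref{drift} and the choice of $\eta$,
\begin{equation}\label{jump}
|\E\tilde Z(s)-Z(s,x)|\le\tfrac18\,2^{-n}\lambda(x)\omega(s,x),\qquad
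\|\tilde Z(s)\|_2\le\tfrac38\lambda(x)\sqrt{\omega(t,x)\omega(s,x)} .
\end{equation}
Take $s=t$ in \eqref{jump}, and in \eqref{path} with $y=x$ and $\chi=\Lambda(x)/\lambda(x)$. This shows that the vector $Y$ of the algorithm satisfies $|\E Y-Q(t,x)|\le2^{-n}$ and $\|Y\|_2\le1$.

Now consider $\textsc{Solve}_n(t,x)$, and put $e_n=2^{-n}\lambda(x)\omega(t,x)$. By \eqref{jump},
\[
\|\hat Z(s)-Z(s,x)\|_2\le\tfrac12e_n\,e^{-\beta(x)(t-s)/2}.
\]
Since $K_0|\zeta(x)|\le\beta(x)/4$, the inequalities of Gronwall and Minkowski give
\[
\|\hat w(s)-w(s,x)\|_2\le K_0\int_0^se^{\beta(x)(s-s')/4}\|\hat Z(s')-Z(s',x)\|_2\,ds'
\le\frac{2K_0e_n}{\beta(x)}\le\frac{e_n}{2\Lambda(x)} .
\]
Hence, for all $s\le t$,
\begin{equation}\label{solve}
\|\hat w(s)-w(s,x)\|_2\le2^{-n}\omega(t,x),\qquad
\|\hat H(s)-H(s,x)\|_2\le2^{-n}\lambda(x)\omega(t,x).
\end{equation}
The same argument applies at every level $l\le n$, so $\|\hat Q_l-Q(t,x)\|_2\le2^{-l}$. Proposition \ref{key} gives \eqref{ind} for $n$.

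\medskip
\emph{Step 3: the cost of the procedures.} Define $C_{-1}=0$ and
\[
F_n=2d+d(K_1\gamma/\eta)^2C_{n-1},\qquad C_n=4K_1(F_0+\dots+F_n).
\]
Both sequences are nondecreasing. We show by induction that $W_n$ costs at most $C_n$.

\textsc{Path} runs $W_{n-1}$ at most $\mu$ times on average. $\textsc{Jump}_n$ makes $d$ calls at $x$, one call at each $y_i$, and $d$ runs of \textsc{Path} with $\mu\le(K_1\gamma/\eta)^2$. So it costs at most $F_n$, and $\textsc{Solve}_n$ costs at most $4^nF_n$. A copy of $Y$ costs at most $F_n+(K_1\bar\gamma/\eta)^2C_{n-1}$. By Proposition \ref{key} and \eqref{small}, $W_n$ costs at most
\[
2K_1(F_0+\dots+F_n)+\tfrac12C_{n-1}\le C_n .
\]
Since $C_n=C_{n-1}+4K_1F_n\le(1+K\gamma^2)C_{n-1}+K$, we conclude that
\begin{equation}\label{cost}
F_n\le C_n\le K(n+1)e^{K\gamma^2n}.
\end{equation}

\emph{Step 4: the on-line method.} We treat player 1; the proof for player 2 is the same. Fix $\pi_2$. Let $\hat H_k$ be the output of the run at time $T_k$. Let $\Omega_k$ be the event that $T_k<T$ and $V_0(X_k)\le v$. Expectations now include the private randomness.

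An optimal mixed action for $\ell_{z'}$ guarantees at least $f(z)-2K_0|z-z'|$ in $\ell_z$. At states with $V_0>v$, the integrand in \eqref{dynkin} vanishes. Applying \eqref{dynkin} to each realization of $\hat\pi_1$, we obtain
\begin{multline*}
\mathbb M_v(x_0)-\E J_v(\hat\pi_1,\pi_2)\\
\le2K_0\sum_{k\ge0}\E\Big[\mathbf 1_{\Omega_k}\,e^{R_{T_k}+\theta T\bar r(\ln V_0(X_k))}\int_0^T|\hat H_k(s)-H(s,X_k)|\,ds\Big].
\end{multline*}
The randomness of run $k$ is independent of $(T_k,X_k,R_{T_k})$, so \eqref{solve} applies conditionally. Put $\bar\lambda=1+h(\ln v)$. We have $\omega(T,x)=\omega_0e^{\beta T}V_0(x)^{1/2}$ and $e^{\theta T\bar r(\ln V_0)}\le KV_0^{1/4}$. Hence the right side is at most
\[
K2^{-n}\bar\lambda e^{\beta T}\,\E\sum_{k:\ T_k<T}e^{R_{T_k}}V_0(X_k)^{3/4}.
\]
By the compensation formula for the jumps and \eqref{jensen}, the last expectation is at most
\[
v_0+\rho\bar\lambda\int_0^T\E\big[e^{R_t}V_0(x_t)^{3/4}\big]dt
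\le v_0+\rho\bar\lambda\int_0^T(\E e^{4R_t})^{1/4}(\E V_0(x_t))^{3/4}dt\le K\bar\lambda ,
\]
where we used Lemma \ref{known}(a).

Together with \eqref{solve}, this gives a constant $K_2\ge1$ such that $K_2\bar\lambda^2e^{\beta T}2^{-n}$ bounds both the loss of the method in $\mathbb M_v$ and the error $\|\hat w(T)-\mathbb M_v(x_0)\|_2$.

\medskip
\emph{Step 5: the choice of $n$.} Let $n$ be the least integer with $K_2\bar\lambda^2e^{\beta T}2^{-n}\le\eps/4$. By Lemma \ref{trunc}, passing from $\mathbb M_v$ to $\mathbb M$ changes the value and every payoff by at most $\eps/4$. This proves (a) and (b).

The on-line method runs $\textsc{Solve}_n$ at most $1+\bar\lambda T$ times on average. So both costs are at most $(1+\bar\lambda T)4^nF_n$. Since $\gamma\le1$, we have $\bar\lambda\le\beta+\ln v/(4T)\le K(\beta+L)$. Hence
\[
4^n\le\eps^{-2}e^{K(\beta+\ln L)},\qquad n\le K(\beta+L).
\]
Now (c) follows from \eqref{cost}. \qed

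\end{appendices}

\end{document}
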